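# Sharp High-Probability Regret in Adaptive Regulation of Linear-Quadratic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive regulator of a linear-quadratic system can incur large regret because the noise is costly, or because the noise is misleading. Existing high probability bounds do not determine how these two risks combine. For sub-Weibull noise with tail exponent $\alpha$, Faradonbeh, Tewari, and Michailidis proved a regret bound of order $T^{1/2}\log^{1/2+2/\alpha}(1/\delta)$, up to logarithmic factors, with failure probability of order $\delta$.

We prove a finite time bound with leading term $\sqrt{2vT\log(1/\delta)}$ and an explicit constant $v$. For $\alpha>2$, $v$ is the asymptotic variance of the optimal regulator's cost, and no policy does better even if it knows the dynamics. For $\alpha\le2$, learning adds a second term to $v$, and the sum is optimal under Gaussian noise. We also determine exactly what optimality at one confidence level costs at higher levels in the Gaussian case.

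## I. Introduction

Adaptive regulation of a Linear-Quadratic (LQ) system is the problem of controlling

$$x(t+1)=A_0x(t)+B_0u(t)+w(t+1),\tag{1}$$
$$c_t=x(t)'Qx(t)+u(t)'Ru(t),\tag{2}$$

without knowing $A_0\in\mathbb R^{p\times p}$ and $B_0\in\mathbb R^{p\times r}$. The operator observes the state $x(t)$, chooses the input $u(t)$, and pays $c_t$. The matrices $Q,R\succ0$ are known, and $w(t)$ is noise. The regret $\mathcal R(T)$ is the excess of the cumulative cost over $T$ times the optimal average cost. We ask for the smallest bound on $\mathcal R(T)$ that can be guaranteed with probability $1-\delta$.

The first square-root bounds came from optimism in the face of uncertainty [2]. Faradonbeh, Tewari, and Michailidis [1] extended them to stabilizable systems with noise tails of order $\exp(-y^\alpha/b)$. Given a stabilizing set, their main theorem states that with probability at least $1-6\delta$,

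$$\mathcal R(T)\le\widetilde O\big(T^{1/2}\log^{1/2+2/\alpha}(1/\delta)\big).\tag{3}$$

Computationally efficient policies followed [3]–[5]. For Gaussian noise and $\delta<1/T$, Simchowitz and Foster [6] obtained a leading term of order $\sqrt{r^2pT\log(1/\delta)}$. Wang and Janson found the exact asymptotics of a particular policy [7] and proved an $O_P(\sqrt T)$ bound [8]. Lu and Mo [9] gave an almost sure guarantee. Lower bounds of order $\sqrt T$ are known for the expected regret [6], [10], [11], and [12] studies sharp constants in a related probing problem. To our knowledge, three questions about high probability regret remain open:

1. Must heavy tails raise the power of $\log(1/\delta)$ that multiplies $\sqrt T$?
2. What is the best leading constant, and how much of it is due to learning?
3. Must the policy know $\delta$ in advance, as the policy of [1] does?

This work addresses all three. For every $\epsilon>0$, we construct a policy such that for all $T$ and $\delta\le1/e$, with probability at least $1-\delta$,

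$$\mathcal R(T)\le(\sqrt{2v}+\epsilon)\sqrt{T\log(1/\delta)}+O_\epsilon\big(\sqrt T+\log^{\max(1,2/\alpha)}(1/\delta)\big),\qquad v=\begin{cases}\sigma^2+4r\omega,&\alpha\le2,\\ \sigma^2,&\alpha>2.\end{cases}\tag{4}$$

Here $\sigma^2$ is the asymptotic variance of the optimal regulator's cost, and $\omega$ is an explicit eigenvalue defined in (9). The constant $\sqrt{2v}$ is optimal for every noise law with $\alpha>2$. For $\alpha\le2$, it is optimal under Gaussian noise. For standard Gaussian noise and well-conditioned systems $v=O(p+r)$, compared with the factor $r^2p$ multiplying $T\log(1/\delta)$ in [6]. We also show that under Gaussian noise, a policy that does not know $\delta$ cannot achieve the order $\sqrt{T\log(1/\delta)}$ at all confidence levels.

There are two main difficulties. First, a single large disturbance can corrupt least squares, yet the estimation error and the cost fluctuation must be bounded jointly without losing a constant factor. Second, the lower bound must cover policies that adjust their exploration to the noise they have seen. We handle this by first restricting to a costly noise event, and then comparing the system with two optimistic alternatives.

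Several ingredients come from earlier work. Certainty equivalence with probing is standard [4], [5], and [13] studies probing concentrated at the start. The parameter directions hidden by optimal feedback, and the derivative of the gain along them, appear in [6], [14]. We also use weighted least squares in the spirit of [18], Catoni's exponential inequality [15], Nagaev-type truncation [16], and de Acosta's blocking argument [17]. Related obstacles to being optimal at all confidence levels are known for bandits [19] and mean estimation [20].

Section II formulates the problem, and Section III treats identification. Section IV presents the policy and its regret bound. Section V proves the lower bounds. Auxiliary lemmas are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. Expectation given the past at time $t$ is $\mathbb E_t$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $p,r,Q,R$ and the numbers $\alpha,\kappa$ below. Those in $O_m(\cdot)$ may also depend on $m$.

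## II. Problem Formulation

Fix $\alpha>0$ and $\kappa\ge2$. Put $\gamma=\max(1,2/\alpha)$ and $\theta_0=[A_0,B_0]$.

**Assumption 1 (Sub-Weibull noise).** The vectors $w(t)$ are i.i.d. with mean zero and covariance $C\succeq I/\kappa$, and $\mathbb E\exp(\|w(t)\|^\alpha/\kappa)\le2$.

**Assumption 2 (Stabilizer).** A matrix $L_\circ$ is given such that $\|(A_0+B_0L_\circ)^j\|\le\kappa(1-1/\kappa)^j$ for all $j\ge0$. Moreover, $\|L_\circ\|,\|\theta_0\|\le\kappa$.

Up to the value of $\kappa$, the tail condition is that of [1]. Any element of the stabilizing set assumed there provides an $L_\circ$. The noise law, including $C$, is unknown. Corollary 2 removes the requirement of identical distributions.

For stabilizable $\theta=[A,B]$, let $K(\theta)$ be the positive definite solution of the Riccati equation
$$K=Q+A'KA-A'KB(R+B'KB)^{-1}B'KA.$$
The gain $L(\theta)=-(R+B'K(\theta)B)^{-1}B'K(\theta)A$ is stabilizing and attains the optimal average cost $J^\star(\theta)=\operatorname{tr}(K(\theta)C)$ [21]. At the true parameter, write $K=K(\theta_0)$, $L_\star=L(\theta_0)$, $J^\star=J^\star(\theta_0)$, $D=A_0+B_0L_\star$, and $\Psi=R+B_0'KB_0$. Then

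$$K=Q+L_\star'RL_\star+D'KD,\qquad RL_\star+B_0'KD=0.\tag{5}$$

A policy chooses $u(t)$ from the observed history, possibly at random. Up to a shift of the time index by one, the regret of [1] is

$$\mathcal R(T)=\sum_{t=0}^{T-1}(c_t-J^\star).\tag{6}$$

Following [1], we separate its statistical and probabilistic fractions. Let $a(t)=u(t)-L_\star x(t)$, and let $x^\star(t+1)=Dx^\star(t)+w(t+1)$ with $x^\star(0)=0$. The two fractions are
$$\mathcal S(n)=x(0)'Kx(0)+\sum_{t<n}a(t)'\Psi a(t),\qquad \mathcal M(n)=\sum_{t=1}^nX_t,$$
where $X_t=w(t)'Kw(t)-J^\star+2w(t)'KDx^\star(t-1)$. The martingale $\mathcal M$ does not depend on the policy. By (5),

$$c_t=x(t)'Kx(t)-\|K^{1/2}(x(t+1)-w(t+1))\|^2+a(t)'\Psi a(t).\tag{7}$$

Summing over $t$ gives

$$\mathcal R(n)+x(n)'Kx(n)=\mathcal S(n)+\mathcal M(n)+2\sum_{t=1}^nw(t)'K\big(x(t)-x^\star(t)\big).\tag{8}$$

**Definition 1 (Constants $\sigma^2,\omega$).** For a stable matrix $F$, let $\Sigma_F=\sum_{j\ge0}F^jCF'^j$. Define

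$$W=KD\Sigma_DD'K,\qquad \sigma^2=4\operatorname{tr}(CW)+\operatorname{Var}\big(w(1)'Kw(1)\big),\qquad \omega=\lambda_{\max}(CW).\tag{9}$$

Note that $\|W\|\le\kappa\omega$, and that by (5), $\omega>0$ unless $A_0=0$. Under the optimal feedback, $\mathcal R(n)/\sqrt n$ converges in distribution to $\mathcal N(0,\sigma^2)$ [1, Lemma 2]. By (8), so does $\mathcal M(n)/\sqrt n$. The next lemma shows how $W$ also governs the cost of learning.

**Lemma 1 (Perturbation).** There are constants $\rho_0>0$ and $\beta\in[1-1/\kappa,1)$ with the following properties. Every $\theta=[A,B]$ with $\|\theta-\theta_0\|\le\rho_0$ is stabilizable and satisfies $\|(A_0+B_0L(\theta))^j\|\lesssim\beta^j$. On this ball, $K(\cdot)$ and $L(\cdot)$ are $O(1)$-Lipschitz. With $\Xi=B-B_0$ and $E=A+BL_\star-D$,

$$L(\theta)-L_\star=-\Psi^{-1}\Xi'KD+O(\|E\|+\|\theta-\theta_0\|^2).\tag{10}$$

If $E=0$, then

$$J^\star-J^\star(\theta)=\operatorname{tr}(\Psi^{-1}\Xi'W\Xi)+O(\|\Xi\|^3).\tag{11}$$

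We call $F$ *uniformly stable* if $\|F^j\|\lesssim\beta^j$ for all $j$.

## III. Closed-Loop Identification

Let $\ell\ge1$ and $h=\ell^\gamma+\|x(0)\|^2$. We say that a statement holds *at level $\ell$* if its probability is at least $1-e^{-\ell}$. To intersect $O(1)$ such events we replace $\ell$ by $\ell+O(1)$, which changes only the implied constants.

Define the noise envelope
$$\nu_t=1+\beta^t\|x(0)\|^2+\sum_{j=1}^t\beta^{t-j}\|w(j)\|^2.$$
Then $\nu_{t-1}\lesssim\nu_t$. If $x(t+1)=Fx(t)+w(t+1)$ with $F$ uniformly stable, the Cauchy–Schwarz inequality gives $\|x(t)\|^2\lesssim\nu_t$. When bounding only $w$ or $x^\star$, we take $x(0)=0$ in $\nu_t$ and $h$.

**Lemma 2 (Envelope).** Let $n\ge1$. At level $\ell$, there is a decomposition $\nu_t=\nu_t^\flat+\nu_t^\sharp$, $0\le t\le n$, into nonnegative terms with

$$\max_t\nu^\flat_t\lesssim1+\sqrt{n/\ell},\qquad\sum_t(\nu_t^\flat)^2\lesssim n,\qquad\sum_t\nu_t^\sharp\lesssim h.\tag{12}$$

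In particular, $\sum_t\nu_t\lesssim n+h$ and $\max_t\nu_t\lesssim\sqrt{n/\ell}+h$.

**Lemma 3 (Martingale inequality).** Let $\zeta_t$ be martingale differences with finite conditional variances, and let $g(z)=\min(|z|^3,|z|)$. At level $\ell$, for all $n$,
$$\sum_{t\le n}\zeta_t\le\ell+\sum_{t\le n}\Big[\tfrac12\mathbb E_{t-1}\zeta_t^2+g(\zeta_t)\Big].$$

We have $g(z)\le z^2$. If $|\zeta_t|\lesssim\nu_t$ and $\lambda>0$, then considering which of $\nu_t^\flat,\nu_t^\sharp$ is larger gives

$$g(\lambda\zeta_t)\lesssim(\lambda\nu_t^\flat)^j+\lambda\nu_t^\sharp,\qquad j=2,3.\tag{13}$$

**Lemma 4.** Each of the following holds at level $\ell$.

(a) If martingale differences satisfy $|\zeta_t|\lesssim\nu_t$ and $\mathbb E_{t-1}\zeta_t^2\lesssim\nu_{t-1}$, then $\max_{j\le n}|\sum_{t\le j}\zeta_t|\lesssim\sqrt{n\ell}+h$.

(b) If $b_t$ is predictable, $\|b_t\|\le1$, and $\ell^\gamma\lesssim n$, then $|\sum_{t\le n}b_t'w(t)|\lesssim\sqrt{n\ell}$.

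To limit the influence of large states, we estimate the closed-loop matrix by weighted least squares:

$$\widehat F=\Big(\sum_{t<n}\frac{x(t+1)x(t)'}{1+\|x(t)\|}\Big)\Big(\sum_{t<n}\frac{x(t)x(t)'}{1+\|x(t)\|}\Big)^{-1}.\tag{14}$$

**Theorem 1 (Empirical covariance and identification).** Let $x(t+1)=Fx(t)+w(t+1)$ with $F$ uniformly stable, and let $V_n=\sum_{t<n}x(t)x(t)'$. At level $\ell$,

$$\|V_n-n\Sigma_F\|+\Big\|\sum_{t<n}x(t)\Big\|\lesssim\sqrt{n\ell}+h.\tag{15}$$

If $n/h$ exceeds a sufficiently large constant, then also $\|\widehat F-F\|\lesssim\sqrt{\ell/n}$.

*Proof.* As in [1], $V_n$ satisfies a Lyapunov equation:
$$V_n-FV_nF'-nC=x(0)x(0)'-x(n)x(n)'+\sum_{t=1}^n\big[w(t)w(t)'-C+Fx(t-1)w(t)'+w(t)x(t-1)'F'\big].$$
Similarly, $(I-F)\sum_{t<n}x(t)=x(0)-x(n)+\sum_{t=1}^nw(t)$. Lemma 2 bounds the boundary terms, and Lemma 4(a) bounds each entry of the sums. The maps $V\mapsto V-FVF'$ and $I-F$ have inverses of norm $O(1)$, so (15) follows.

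Let $\widetilde V$ be the matrix inverted in (14). For $z>0$, we have $\|x(t)\|^2\mathbf 1\{\|x(t)\|>z\}\lesssim(\nu_t^\flat/z)^2+\nu_t^\sharp$. Therefore
$$(1+z)\widetilde V\succeq V_n-O(n/z^2+h)I\succeq\big[n/\kappa-O(n/z^2+\sqrt{n\ell}+h)\big]I.$$
Take $z$ to be a large constant and recall that $\ell\le h$. When $n/h$ is large, we obtain $\lambda_{\min}(\widetilde V)\gtrsim n$. Finally,
$$(\widehat F-F)\widetilde V=\sum_{t<n}\frac{w(t+1)x(t)'}{1+\|x(t)\|},$$
which is $O(\sqrt{n\ell})$ by Lemma 4(b). ∎

Identifying $B_0$ requires probing. Suppose that $F=A_0+B_0L$ has an estimate $\widehat F$. Choose an invertible $U\in\mathbb R^{r\times r}$, a positive integer energy $\Lambda$, and a duration $N\in\{1,\Lambda\}$.

**Definition 2 (Probe $(L,U,\Lambda,N)$).** For $i=1,\dots,r$ in turn, apply $u(t)=Lx(t)+\sqrt{\Lambda/N}\,Ue_i$ on an interval $I_i$ of $N$ steps. Define the estimate $\widehat B$ and the unobserved noise matrix $Z$ by
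$$\widehat BUe_i=\frac1{\sqrt{\Lambda N}}\sum_{t\in I_i}\big(x(t+1)-\widehat Fx(t)\big),\qquad Ze_i=\frac1{\sqrt N}\sum_{t\in I_i}w(t+1).$$

**Corollary 1 (Input matrix).** Let the probe start at time zero. Suppose that $F$ is uniformly stable, $\|U\|+\|U^{-1}\|\lesssim1$, and $h\lesssim\Lambda$. At level $\ell$, we have $\sum_{t\le rN}\|x(t)\|^2\lesssim\Lambda$ and

$$\widehat B-B_0=\Lambda^{-1/2}ZU^{-1}+O(\|\widehat F-F\|),\qquad\|Z\|\lesssim\begin{cases}\sqrt\ell,&N=\Lambda,\\ \ell^{1/\alpha},&N=1.\end{cases}\tag{16}$$

*Proof.* Stability and Lemma 2 give $\sum\|x(t)\|^2\lesssim\|x(0)\|^2+\sum\|w(t)\|^2+\Lambda\lesssim\Lambda$. By (1),
$$(\widehat B-B_0)Ue_i=\Lambda^{-1/2}Ze_i+(F-\widehat F)(\Lambda N)^{-1/2}\sum_{t\in I_i}x(t).$$
The last sum is $O(\sqrt{\Lambda N})$ by Cauchy–Schwarz. The two bounds on $Z$ follow from Lemma 4(b) and Assumption 1, respectively. ∎

## IV. Design of Adaptive Policy

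We first explain the design informally. A nearly optimal feedback identifies its own closed loop at little cost, so the expensive task is to learn $B_0$. A probe with $U=\Psi^{-1/2}$ costs about $r\Lambda$. By (10) and (16), the error it leaves costs about

$$\mathcal Y=T\|W^{1/2}Z\|_F^2/\Lambda.\tag{17}$$

If $\alpha>2$, one impulse per input gives $\|Z\|^2\lesssim\ell^{2/\alpha}$. This is much smaller than $\ell$, so both costs can be made small relative to $\sqrt{T\ell}$. If $\alpha\le2$, we spread the probe over time. Large values of $\mathcal Y$ and $\mathcal M(T)$ then draw on the same failure probability, so the best energy depends on both $\omega$ and $\sigma^2$.

Given an integer accuracy parameter $m$, set

$$\ell=\log(1/\delta),\qquad\Gamma=\sqrt{T\ell},\qquad h=\ell^\gamma+\|x(0)\|^2,\qquad n_0=\lceil\Gamma/m+m^{12}h\rceil.\tag{18}$$

> **Algorithm 1: Adaptive Regulation**
>
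> **Inputs:** $L_\circ,T,\delta,\alpha,m$.
>
> 1. Apply $L_\circ$ for $n_0$ steps, and compute $\widehat F_\circ$ by (14).
> 2. Run the probe $(L_\circ,I,n_0,n_0)$ to obtain $\widetilde B$. Set $\widetilde\theta=[\widehat F_\circ-\widetilde BL_\circ,\widetilde B]$, $L_1=L(\widetilde\theta)$, and $\widetilde\Psi=R+\widetilde B'K(\widetilde\theta)\widetilde B$.
> 3. Apply $L_1$ for $m^3n_0$ steps, and compute $\widehat F_1$ from these steps by (14).
> 4. Run the probe $(L_1,\widetilde\Psi^{-1/2},\Lambda,N)$ to obtain $\widehat B$. If $\alpha>2$, use $\Lambda=n_0$ and $N=1$. Otherwise use (19).
> 5. Apply $L(\widehat\theta)$ from then on, where $\widehat\theta=[\widehat F_1-\widehat BL_1,\widehat B]$.
>
> If a required quantity is undefined, apply $L_\circ$ from then on.

To tune Step 4, project the residuals $x(t+1)-\widehat F_\circ x(t)$ of Step 1 onto the ball of radius $m$. Evaluate (9) at $\widetilde\theta$, using the empirical second moment matrix of these vectors for $C$ and their empirical law for the variance. Add $1/m$ to each of the two nonnegative results to obtain $\widehat\sigma^2$ and $\widehat\omega$. Then set

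$$\widehat v=\widehat\sigma^2+4r\widehat\omega,\qquad\lambda=\sqrt{\frac{2\ell}{\widehat vT}},\qquad N=\Lambda=n_0+\lceil2\lambda\widehat\omega T\rceil.\tag{19}$$

**Theorem 2 (Regret bound).** Let Assumptions 1 and 2 hold, and define $v$ by (4). There is a constant $m_0=O(1)$ such that for all $m\ge m_0$, $T\ge1$, and $\delta\le1/e$, Algorithm 1 satisfies, with probability at least $1-\delta$,

$$\mathcal R(T)\le\big(\sqrt{2v}+O(m^{-1/2})\big)\sqrt{T\ell}+O_m\big(\sqrt T+\ell^\gamma+\|x(0)\|^2\big).\tag{20}$$

More generally, for each $k\in[1,\kappa]$, the same policy satisfies (20) with probability at least $1-\delta^k$ once $\sqrt{2v}$ is multiplied by $(1+k)/2$ if $\alpha\le2$, or by $\sqrt k$ if $\alpha>2$.

*Proof.* Call a quantity *negligible*, written $\mathsf{negl}$, if it is $O(\Gamma/\sqrt m)+O_m(\sqrt T+h)$. By (18), $n_0$ is negligible, and

$$\sqrt{\ell/n_0}\le m^{-6},\qquad T\ell/n_0\le m\Gamma.\tag{21}$$

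For the analysis, let the algorithm continue beyond $T$, and let $t_4$ be the time at which Step 4 ends. From now on, $Z$, $\Lambda$, and $\mathcal Y$ refer to Step 4. We use three auxiliary results.

**Lemma 5 (Decomposition).** Consider any policy, initial state, horizon $T$, and $\ell,m\ge1$. At level $\ell$, for all $n\le T$,

$$|\mathcal R(n)+x(n)'Kx(n)-\mathcal S(n)-\mathcal M(n)|\le O\Big(\frac{\mathcal S(n)+\sqrt{T\ell}}m\Big)+O_m(\ell^\gamma),\tag{22}$$
$$|\mathcal M(n)|\lesssim\sqrt{T\ell}+\ell^\gamma,\qquad\mathcal R(n)\ge-O(\sqrt{T\ell}+\ell^\gamma).\tag{23}$$

**Lemma 6 (Calibration).** For $m\ge m_0$, with probability at least $1-\delta^k/10$, the squared state norms through the end of Step 2 sum to $O(n_0)$, and
$$\|\widetilde\theta-\theta_0\|\lesssim\sqrt{\ell/n_0},\qquad0\le\widehat\sigma^2-\sigma^2\le2/m,\qquad0\le\widehat\omega-\omega\le2/m.$$

**Lemma 7 (Bounding $\mathcal S$).** Outside a further event of probability $\delta^k/10$, the bound on $Z$ in (16) holds, $\Lambda\lesssim n_0+\Gamma$, and
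$$\mathcal S(T)\le r\Lambda+(1+1/m)\mathcal Y+\mathsf{negl}.$$

Below, Lemmas 2 and 5 and Theorem 1 are used $O(1)$ times, at level $k\ell+O(1)\lesssim\ell$ unless a higher level is specified. Together with Lemmas 6 and 7, they hold on an event of probability at least $1-\delta^k/2$. We work on that event.

*Reduction to three terms.* If $\alpha\le2$, then $\mathcal Y\lesssim\omega T\ell/\Lambda\lesssim\ell/\lambda\lesssim\Gamma$. If $\alpha>2$, then $\mathcal Y\lesssim m\Gamma\ell^{2/\alpha-1}$. This is negligible, because it is $O(\Gamma/m)$ when $\ell^{1-2/\alpha}\ge m^2$ and $O_m(\sqrt T)$ otherwise. In both cases, Lemma 7 and (22) give

$$\mathcal R(T)\le r\Lambda+\mathcal Y+\mathcal M(T)+\mathsf{negl}.\tag{24}$$

We have $t_4\lesssim m^3n_0$, and $\sqrt{m^3n_0\ell}\le n_0+m^3\ell$ is negligible. Applying (23) with a horizon of order $m^3n_0$ shows that $\max_{t\le t_4}|\mathcal M(t)|$ is negligible. If $T\le t_4$, then $\Gamma$ is negligible too, and the theorem follows. So assume $T>t_4$, which implies $\ell\le T$.

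*Bounding the probabilistic fraction.* The conditional variance $\mathbb E_{t-1}X_t^2$ is a quadratic polynomial in $x=x^\star(t-1)$. Its constant term is $\operatorname{Var}(w'Kw)$ and its quadratic term is $4x'D'KCKDx$. Hence (15) gives
$$\sum_{t\le T}\mathbb E_{t-1}X_t^2\le\sigma^2T+O(\Gamma+\ell^\gamma).$$
Let $0<\mu\lesssim\sqrt{m\ell/T}$. By (13) with $j=3$, and Lemma 2 at level $m^4\ell$,
$$\frac1\mu\sum_{t\le T}g(\mu X_t)\lesssim\mu^2T\Big(1+\sqrt{\frac T{m^4\ell}}\Big)+(m^4\ell)^\gamma\lesssim m\ell+\frac\Gamma m+(m^4\ell)^\gamma.$$
Also, $\mu(\Gamma+\ell^\gamma)=O_m(\ell^\gamma)$. Therefore, for all such $\mu$,

$$\sum_{t\le T}\Big[\tfrac12\mathbb E_{t-1}(\mu X_t)^2+g(\mu X_t)\Big]\le\mu\Big(\frac{\mu\sigma^2T}2+\mathsf{negl}\Big).\tag{25}$$

*The case $\alpha>2$.* Take $\mu^2=2k\ell/((\sigma^2+1/m)T)$, and apply Lemma 3 to $\mu X_t$ at level $k\ell+1$. By (25),
$$\mathcal M(T)\le\frac{k\ell+1}\mu+\frac{\mu\sigma^2T}2+\mathsf{negl}\le\sqrt{2k\sigma^2}\,\Gamma+\mathsf{negl}.$$
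The other terms in (24) are negligible, which proves this case.

*The case $\alpha\le2$.* We bound $\mathcal Y$ and $\mathcal M(T)$ together. Put $G=\widehat\omega^{-1/2}W^{1/2}Z$. By (19), $\lambda\mathcal Y\le\|G\|_F^2/2$. By (16), $G$ lies in a deterministic Frobenius ball of radius $O(\sqrt\ell)$. Fix a net $\mathcal H$ of this ball with mesh $\sqrt{\ell/m}$ and cardinality $O_m(1)$.

For $H\in\mathcal H$, define
$$\zeta_t=\begin{cases}(\widehat\omega\Lambda)^{-1/2}(He_i)'W^{1/2}w(t),&t-1\in I_i\text{ in Step 4},\\ \lambda X_t,&t_4<t\le T,\\0,&\text{otherwise}.\end{cases}$$
The quantities $\widehat\omega,\lambda,\Lambda,t_4$ are determined before Step 4, so these are martingale differences. Their sum is $\operatorname{tr}(H'G)+\lambda(\mathcal M(T)-\mathcal M(t_4))$.

The conditional variances in Step 4 sum to at most $(\omega/\widehat\omega)\|H\|_F^2\le\|H\|_F^2$. In that step, $|\zeta_t|\lesssim\sqrt{\ell/\Lambda}\,\|w(t)\|$. Applying Lemma 2 to the noise of Step 4 alone gives
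$$\sum_{\text{Step 4}}g(\zeta_t)\lesssim\sum_t\Big[\Big(\frac\ell\Lambda\Big)^{3/2}(\nu_t^\flat)^2+\frac\ell\Lambda\nu_t^\sharp\Big]\lesssim\ell\Big(\sqrt{\frac\ell\Lambda}+\frac{\ell^\gamma}\Lambda\Big)\lesssim\frac\ell m.$$
Since $\widehat v\ge1/m$, (25) applies with $\mu=\lambda$. Use Lemma 3 at level $k\ell+\log(2|\mathcal H|)$. Outside an event of probability $\delta^k/2$, every $H\in\mathcal H$ satisfies
$$\operatorname{tr}(H'G)-\tfrac12\|H\|_F^2+\lambda\mathcal M(T)\le k\ell+O(\ell/m)+O_m(1)+\lambda\Big(\frac{\lambda\sigma^2T}2+\mathsf{negl}\Big).$$
For the point $H$ nearest to $G$, the first two terms on the left total at least $\|G\|_F^2/2-\ell/(2m)$. Divide by $\lambda$, using $\ell/\lambda\lesssim\Gamma$ and $1/\lambda\lesssim\sqrt T$:
$$\mathcal Y+\mathcal M(T)\le\frac{k\ell}\lambda+\frac{\lambda\widehat\sigma^2T}2+\mathsf{negl}.$$
Adding $r\Lambda=2r\lambda\widehat\omega T+\mathsf{negl}$, we obtain from (24)
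$$\mathcal R(T)\le\frac{k\ell}\lambda+\frac{\lambda\widehat vT}2+\mathsf{negl}=\frac{1+k}2\sqrt{2\widehat v}\,\Gamma+\mathsf{negl}.$$
Since $\widehat v\le v+O(1/m)$, the proof is complete. ∎

The policy of [1] does not know the horizon, and its noise need not be identically distributed. The improved power of $\log(1/\delta)$ also holds in that setting.

**Corollary 2 (Unknown horizon).** In Assumption 1, let the noise vectors be independent with common covariance $C$, but not necessarily identically distributed. For $\delta\le1/e$, there is a policy such that with probability at least $1-\delta$, simultaneously for all $T\ge3$,
$$\mathcal R(T)\lesssim\sqrt{T\ell_T}+\ell_T^\gamma\log T+\|x(0)\|^2,\qquad\ell_T=\log(1/\delta)+\log\log T.$$

## V. Lower Bounds for Regret

Fix $x(0)$, a stabilizable $\theta_0$, and a neighborhood $\mathcal U$ of $\theta_0$ consisting of stabilizable parameters. Let $\ell$ depend on $T$ so that

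$$\ell\to\infty,\qquad\ell^\gamma=o(\Gamma),\qquad\Gamma=\sqrt{T\ell}.\tag{26}$$

The second condition means $\ell=o(T^{\alpha/(4-\alpha)})$ for $\alpha\le2$, and $\ell=o(T)$ for $\alpha\ge2$.

For each $T$, consider an arbitrary policy. It may depend on $T$, $\ell$, $\theta_0$, and the noise law. Under $\mathbb P_\theta$, the dynamics are $\theta$ and regret is measured against $J^\star(\theta)$. The best constant these policies guarantee at failure probability $e^{-k\ell}$ is
$$q(k)=\inf\Big\{z:\ \sup_{\theta\in\mathcal U}\mathbb P_\theta\big(\mathcal R(T)>z\Gamma\big)\le e^{-k\ell}\ \text{ for all large }T\Big\}.$$

**Theorem 3 (Optimality).** Let Assumption 1 and (26) hold. Either let $C_0=0$, or suppose that $w(t)$ is the sum of an $\mathcal N(0,C_0)$ vector with $C_0\succ0$ and an independent vector. Put $\omega_0=\lambda_{\max}(C_0W)$ and $v_0=\sigma^2+4r\omega_0$. For $k\ge1$:

(i) $q(1)\ge\sqrt{2v_0}$. For $C_0=0$, this holds even with $\mathcal U=\{\theta_0\}$.

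(ii) If $\omega_0>0$ and $q(1)=\sqrt{2v_0}$, then $q(k)\ge\frac{1+k}2\sqrt{2v_0}$.

(iii) If $\omega_0>0$ and $q(1)<\infty$, then $q(k)\ge2r\omega_0(k-1)/q(1)$.

*Proof.* Assume $q(1)<\infty$, and fix $s\in(0,1)$. We show that there is a $y\in[0,\infty)$ such that for all $k\ge1$ and $\xi\ge0$,

$$s+\xi^2y/2<k\quad\Longrightarrow\quad q(k)\ge\sigma\sqrt{2s}+ry+\omega_0\xi^2.\tag{27}$$

All $o(\cdot)$ bounds below are deterministic, and constants may depend on $q(1)$. The starting point is an event on which the noise is costly.

**Lemma 8 (Costly noise).** With probability at least $e^{-(s+o(1))\ell}$, we have $\mathcal M(T)\ge(\sigma\sqrt{2s}-o(1))\Gamma$.

Work under $\mathbb P_{\theta_0}$. Intersect this event with $\{\mathcal R(T)\le O(\Gamma)\}$ and the events of Lemmas 2 and 5. In Lemma 5, let $m\to\infty$ so slowly that $O_m(\ell^\gamma)=o(\Gamma)$. The probability removed is at most $3e^{-\ell}$. Since $s<1$, the intersection still has probability at least $e^{-(s+o(1))\ell}$.

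*Removing the terminal state.* Choose integers $j\to\infty$ with $j\le\ell$ and $j(\sqrt{T/\ell}+\ell^\gamma)=o(\Gamma)$. By (23),
$$\sum_{t=T-j}^{T-1}c_t=\mathcal R(T)-\mathcal R(T-j)+jJ^\star=O(\Gamma).$$
Hence some $n\in[T-j,T)$ has $x(n)'Kx(n)=o(\Gamma)$. For this $n$,
$$\mathcal R(n)\le\mathcal R(T)+jJ^\star\le O(\Gamma),\qquad|\mathcal M(T)-\mathcal M(n)|\lesssim j\max_t\nu_t=o(\Gamma).$$
Thus (22) gives $\mathcal S(n)=O(\Gamma)$ and $\mathcal R(n)\ge\sigma\sqrt{2s}\,\Gamma+\mathcal S(n)-o(\Gamma)$.

*Selecting a weakly explored input.* Some $i\le r$ satisfies $\sum_{t<n}(e_i'\Psi^{1/2}a(t))^2\le\mathcal S(n)/r$. Partition the event according to $n$, $i$, and the value of $\mathcal S(n)/(r\Gamma)$ rounded to a multiple of $1/j$. There are $O(j^2)=e^{o(\ell)}$ cells. Take the most probable cell, and pass to a subsequence of horizons along which its rounded value converges to some $y$.

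We obtain deterministic $n,i$ such that the event $\mathcal E$ defined by

$$\sum_{t<n}c_t-TJ^\star\ge(\sigma\sqrt{2s}+ry-o(1))\Gamma,\qquad\sum_{t<n}\big(e_i'\Psi^{1/2}a(t)\big)^2\le(y+o(1))\Gamma\tag{28}$$

has $\mathbb P_{\theta_0}(\mathcal E)\ge e^{-(s+o(1))\ell}$. This event depends only on the observed trajectory before time $n$. Costs are nonnegative, so (27) follows when $\omega_0=0$, using only $\theta_0$.

*Changing the system.* Suppose $\omega_0>0$. Let $f$ be a unit top eigenvector of $C_0^{1/2}WC_0^{1/2}$, and set
$$\Xi=\xi(\ell/T)^{1/4}C_0^{1/2}fe_i'\Psi^{1/2},\qquad\theta_\pm=[A_0\mp\Xi L_\star,\ B_0\pm\Xi].$$
Both parameters lie in $\mathcal U$ for large $T$. By (11), $T(J^\star-J^\star(\theta_\pm))=(\omega_0\xi^2+o(1))\Gamma$. On $\mathcal E$, the regret under either one is therefore at least $(\sigma\sqrt{2s}+ry+\omega_0\xi^2-o(1))\Gamma$.

It remains to bound the probability of $\mathcal E$ under $\theta_\pm$. The noise has a positive density $\varphi$ satisfying
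$$\sqrt{\varphi(w+b)\varphi(w-b)}\ge\varphi(w)\exp(-b'C_0^{-1}b/2).$$
This is an identity for the $\mathcal N(0,C_0)$ density, and it passes to convolutions by Cauchy–Schwarz. Replacing $\theta_0$ by $\theta_\pm$ shifts the conditional mean of $x(t+1)$ by $\pm\Xi a(t)$. The policy's own conditional laws cancel in the likelihood ratios. So on $\mathcal E$, the geometric mean of the two likelihood ratios up to time $n$ is at least
$$\exp\Big(-\frac12\sum_{t<n}a(t)'\Xi'C_0^{-1}\Xi a(t)\Big)\ge e^{-(\xi^2y/2+o(1))\ell}.$$
Their arithmetic mean is no smaller. Consequently $\max_\pm\mathbb P_{\theta_\pm}(\mathcal E)\ge e^{-(s+\xi^2y/2+o(1))\ell}$, which proves (27).

*Optimizing.* If $\omega_0=0$, take $\xi=0$ and let $s\uparrow1$ to obtain (i). If $\omega_0>0$, then $q(1)<\infty$ forces $y>0$, and (27) gives

$$q(k)\ge\sigma\sqrt{2s}+ry+\frac{2\omega_0(k-s)}y.\tag{29}$$

Choose $s=\sigma^2/v_0\in(0,1)$. For $k=1$, the right side is at least
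$$\sigma\sqrt{2s}+2\sqrt{2r\omega_0(1-s)}=\sqrt{2v_0},$$
with equality only at $y=2\omega_0\sqrt{2/v_0}$. This proves (i), and substituting this $y$ in (29) proves (ii). Finally, (29) gives $ry\le q(1)$, which yields (iii). ∎

To compare Theorems 2 and 3, let $m\to\infty$ slowly and then shrink $\mathcal U$. Theorem 2 is uniform over small neighborhoods, and $v$ is continuous in $\theta$. Throughout the range (26), we obtain the following.

- If $\alpha>2$, the optimal constant is $\sqrt{2\sigma^2}$ for every noise law, whether or not the dynamics are known.
- For Gaussian noise, take $C_0=C$. The optimal adaptive constant is $\sqrt{2(\sigma^2+4r\omega)}$.
- For Gaussian noise and $A_0\ne0$, the factor $(1+k)/2$ in Theorem 2 is the smallest possible among policies optimal at $\delta$. By (iii), $q(k)=O(\sqrt k)$ is impossible, so no single policy has regret $O(\sqrt{T\log(1/\delta)})$ at all these levels.

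For example, a scalar Gaussian system has
$$\sigma^2=2(J^\star)^2\,\frac{1+D^2}{1-D^2},\qquad v=2(J^\star)^2\,\frac{1+3D^2}{1-D^2}.$$

**Remark 1.** For $\alpha\le2$, the additive term $\ell^{2/\alpha}$ in (20) is also necessary. Let the noise be symmetric, with $\mathbb P(\|w(1)\|\ge z)\ge e^{-bz^\alpha}$ for large $z$, and let $T\ge3$. By symmetry, every policy has $\|x(1)\|\ge z$ with probability at least $e^{-bz^\alpha}/2$. By (23) with $\ell=1$, the regret from time 2 onward is at least $-O(\sqrt T)$ with conditional probability greater than $1/2$. Hence $\mathcal R(T)\ge\lambda_{\min}(Q)z^2-O(\sqrt T)$ with probability at least $e^{-bz^\alpha}/4$.

## VI. Conclusion

Heavy tails contribute an additive term to the high probability regret and need not change the power of $\log(1/\delta)$ multiplying $\sqrt T$. For noise with $\alpha>2$, learning leaves the leading constant unchanged. For Gaussian noise, it raises the effective variance from $\sigma^2$ to exactly $\sigma^2+4r\omega$.

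Some cases remain open. For an individual non-Gaussian law with $\alpha\le2$, our results place the optimal effective variance between $\sigma^2+4r\omega_0$ and $\sigma^2+4r\omega$. The sharp constants use a known horizon and concern $\delta\to0$. We have not optimized the lower-order terms or the lengths of the preliminary steps.

## Appendix A. Proofs in Sections II and III

**Proof of Lemma 1.** The parameters allowed by Assumption 2 form a compact subset of the open set of stabilizable pairs. The derivative of the Riccati equation with respect to $K$ is the invertible map $V\mapsto V-D'VD$. By the implicit function theorem, $K(\cdot)$ and $L(\cdot)$ are smooth. Their first two derivatives are therefore bounded on a neighborhood of the compact set. Since $D'KD\preceq K-Q$, all matrices close to $D$ contract the norm $\|K^{1/2}\cdot\|$ by a common factor. This gives $\rho_0$ and $\beta$.

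Differentiate (5) in the direction $\theta-\theta_0$:
$$\dot K=D'\dot KD+E'KD+D'KE,\qquad\Psi\dot L=-\Xi'KD-B_0'(\dot KD+KE).$$
The first equation gives $\dot K=O(\|E\|)$. The second then gives (10) by Taylor's theorem.

If $E=0$, the gain $L_\star$ has closed loop $D$ and average cost $J^\star$ on the system $\theta$. Taking stationary expectations in (7), written for that system, yields
$$J^\star-J^\star(\theta)=\operatorname{tr}\big[(R+B'K(\theta)B)(L_\star-L(\theta))\Sigma_D(L_\star-L(\theta))'\big].$$
Since $\|\theta-\theta_0\|\lesssim\|\Xi\|$, substituting (10) proves (11). ∎

**Proof of Lemma 2.** Let $Y_t=\|w(t)\|^2$ and $\tau=\sqrt{n/\ell}$. Define
$$\eta_t=\frac{Y_t^2}{\tau^2}\mathbf 1\{Y_t\le\tau\}+\frac{Y_t^{1/\gamma}}{2\kappa}\mathbf 1\{Y_t>\tau\}.$$
Then $e^{\eta_t}\le1+\tau^{-2}Y_t^2\big(2+e^{Y_t^{1/\gamma}/(2\kappa)}\big)$. Since $Y_t^{1/\gamma}\le1+\|w(t)\|^\alpha$, Assumption 1 gives $\mathbb Ee^{\eta_t}\le1+O(\ell/n)$. By independence and Markov's inequality, $\sum_t\eta_t\lesssim\ell$ at level $\ell$. As $\gamma\ge1$, this implies
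$$\sum_tY_t^2\mathbf 1\{Y_t\le\tau\}\lesssim n,\qquad\sum_tY_t\mathbf 1\{Y_t>\tau\}\le\Big(\sum_tY_t^{1/\gamma}\mathbf 1\{Y_t>\tau\}\Big)^\gamma\lesssim\ell^\gamma.$$
Assign the constant $1$ and the terms with $Y_j\le\tau$ to $\nu^\flat$, and the rest to $\nu^\sharp$. Convolution with $(\beta^j)$ increases the sum, Euclidean, and maximum norms by at most a factor $(1-\beta)^{-1}$. This proves (12). ∎

**Proof of Lemma 3.** We have $e^{z-g(z)}\le1+z+z^2/2$ for all real $z$. For $z\le0$, this follows from Taylor's theorem. For $0\le z\le1$, it follows from $e^z\le1+z+z^2/2+z^3$. For $z\ge1$, the left side equals one. Hence
$$\exp\sum_{t\le n}\Big[\zeta_t-g(\zeta_t)-\tfrac12\mathbb E_{t-1}\zeta_t^2\Big]$$
is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $e^\ell$ with probability at most $e^{-\ell}$. ∎

**Proof of Lemma 4.** For (a), apply Lemma 3 to $\pm\mu\zeta_t$ with $\mu=\min(1,\sqrt{\ell/n})$. By (12) and (13) with $j=2$, the partial sums are $O(\ell/\mu+\mu(n+h)+h)=O(\sqrt{n\ell}+h)$.

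For (b), apply Lemma 3 to $\pm\sqrt{\ell/n}\,b_t'w(t)$, using $g(z)\le z^2$ and $\sum_{t\le n}\|w(t)\|^2\lesssim n+\ell^\gamma\lesssim n$. ∎

## Appendix B. Proofs in Sections IV and V

**Proof of Lemma 5.** The last term of (8) is $\sum_{t\le n}b_t'w(t)$, where
$$b_t=2K\Big(D^tx(0)+\sum_{j<t}D^{t-1-j}B_0a(j)\Big).$$
This vector is predictable, and stability gives $\sum_{t\le n}\|b_t\|^2\lesssim\mathcal S(n)$. Use Lemma 2 for the noise at level $m^4\ell+O(1)$, and put $1/\mu=m\big(1+\sqrt{T/(m^4\ell)}\big)$. Considering which of $\nu^\flat_t,\nu^\sharp_t$ is larger,
$$\mu^{-1}g(\mu b_t'w(t))\le\min\big(\mu\|b_t\|^2\|w(t)\|^2,\ \|b_t\|\|w(t)\|\big)\lesssim\|b_t\|^2/m+m\nu_t^\sharp.$$
Also, $\mu\,\mathbb E_{t-1}(b_t'w(t))^2\lesssim\|b_t\|^2/m$ and $\ell/\mu=m\ell+\sqrt{T\ell}/m$. Lemma 3 applied to $\pm\mu b_t'w(t)$ proves (22). Lemma 4(a) gives the bound on $\mathcal M$.

For the last assertion, use (22) with $m$ a sufficiently large constant. It gives $\mathcal R(n)+x(n)'Kx(n)\ge-\Delta$, where $\Delta=O(\sqrt{T\ell}+\ell^\gamma)$. With $\rho=\|K\|/\lambda_{\min}(Q)\ge1$, we have $x(n)'Kx(n)\le\rho c_n$. Thus
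$$\mathcal R(n+1)\ge(1-1/\rho)\mathcal R(n)-\Delta/\rho-J^\star.$$
Induction from $\mathcal R(0)=0$ gives $\mathcal R(n)\ge-\Delta-\rho J^\star$. ∎

In the next two proofs, the results of Section III are applied at level $k\ell+O(1)$, conditionally on the history at the start of the relevant step.

**Proof of Lemma 6.** Since $n_0\ge m^{12}h$, Theorem 1 applies to Step 1 for large $m$. It gives $\|\widehat F_\circ-A_0-B_0L_\circ\|\lesssim\sqrt{\ell/n_0}$. By Lemma 2, the squared state norms of this step, including its final state, sum to $O(n_0)$. Corollary 1 therefore applies to Step 2. This proves the assertions about the states and $\widetilde\theta$.

Consider a monomial of degree two or four, composed with projection onto the ball of radius $m$. This function is bounded by $m^4$ and is $O(m^3)$-Lipschitz. Its average over the residuals differs from the corresponding noise moment by three errors:

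- Replacing residuals by noise vectors contributes $O(m^3\sqrt{\ell/n_0})$.
- Sampling contributes $O(m^4\sqrt{\ell/n_0})$, by Hoeffding's inequality.
- Projection contributes $O(m^{-2})$, since $\mathbb E\|w(t)\|^6\lesssim1$.

By (21), all second and fourth moments are estimated within $O(m^{-2})$. The quantities in (9) are locally Lipschitz in these moments and in $\theta$, uniformly under our assumptions. Their plug-in errors are therefore at most $1/m$ for large $m$. Adding $1/m$ gives the result. ∎

**Proof of Lemma 7.** Since $\lambda\widehat\omega T\le\sqrt{2\widehat v}\,\Gamma$, we have $\Lambda\lesssim n_0+\Gamma$. The initial term of $\mathcal S$ and Steps 1 and 2 contribute $O(n_0)$.

*Step 3.* By Lemmas 1 and 6, $F_1=A_0+B_0L_1$ is uniformly stable, and
$$\|L_1-L_\star\|+\|\widetilde\Psi-\Psi\|\lesssim\sqrt{\ell/n_0}.$$
The step starts from a squared state norm $O(n_0)$. For large $m$, Theorem 1 gives $\|\widehat F_1-F_1\|\lesssim d$, where $d=\sqrt{\ell/(m^3n_0)}$. By Lemma 2, the step contributes $O((\ell/n_0)m^3n_0)=O(m^3\ell)$ to $\mathcal S$. It ends with squared state norm $O(\sqrt{m^3n_0}+n_0)=O(n_0)$.

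*Step 4.* Corollary 1 applies. The probing inputs have total $\Psi$-weighted energy $\Lambda\operatorname{tr}(\Psi\widetilde\Psi^{-1})$. The terms $(L_1-L_\star)x(t)$ have total energy $O(m^{-12}\Lambda)$. By the triangle inequality, this step contributes at most $r\Lambda(1+O(m^{-6}))=r\Lambda+\mathsf{negl}$. Its final squared state norm is $O(\Lambda)$.

*Step 5.* For either choice of $N$, we have $\|Z\|\lesssim\sqrt\ell$. In the notation of Lemma 1, applied to $\widehat\theta$,
$$\Xi=\Lambda^{-1/2}Z\widetilde\Psi^{1/2}+O(d),\qquad E=\widehat F_1-F_1+\Xi(L_\star-L_1).$$
Hence $\|\widehat\theta-\theta_0\|\lesssim\sqrt{\ell/n_0}$. Since $\ell/n_0\le d$, (10) gives

$$\Delta_L:=L(\widehat\theta)-L_\star=-\Lambda^{-1/2}\Psi^{-1/2}Z'KD+O(d).\tag{30}$$

The resulting closed loop $F$ is uniformly stable, and the Lyapunov equation gives $\|\Sigma_F-\Sigma_D\|\lesssim\|F-D\|\lesssim m^{-6}$. By (15), the sum of $x(t)x(t)'$ over the first $T$ times of Step 5 is at most $T\Sigma_D+O(m^{-6}T+\Gamma+\Lambda)I$. So this step contributes at most
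$$T\|\Psi^{1/2}\Delta_L\Sigma_D^{1/2}\|_F^2+O\Big(\frac\ell{n_0}\big(m^{-6}T+\Gamma+\Lambda\big)\Big).$$
The second term is negligible by (21). By (30), the first is at most $(1+1/m)\mathcal Y+O(mTd^2)$. Finally, $mTd^2\le\Gamma/m$. ∎

**Proof of Corollary 2.** Replace $\alpha$ by $\min(\alpha,2)$, enlarging $\kappa$ if needed, and fix $m=m_0$. Restart Algorithm 1 in episodes of length $T_i=2^i$, $i\ge1$, with failure probabilities $\delta/(2i^2)$. Let $\ell_i=\log(2i^2/\delta)$, and let $z_i$ be the squared state norm at the start of episode $i$.

In Lemmas 2–7, identical distributions were used only to calibrate $\widehat\sigma^2$ and $\widehat\omega$. Calibration is unnecessary for fixed $m$. Projection of the residuals already gives $\widehat v\lesssim1$, so Lemma 7 holds, and (21) gives $\mathcal Y\lesssim\Gamma$. Since $\mathcal S$ is nondecreasing, Lemma 5 bounds the regret of every initial segment of episode $i$ by $O(\sqrt{T_i\ell_i}+\ell_i^\gamma+z_i)$.

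Each episode uses at most three uniformly stable closed loops in succession, and its probing inputs have size $O(1)$. By Lemma 2,
$$z_{i+1}\lesssim\beta^{T_i}z_i+\sqrt{T_i\ell_i}+\ell_i^\gamma.$$
These bounds hold in all episodes with probability at least $1-\delta$. After $O(1)$ episodes, the coefficient of $z_i$ is at most $1/2$. Thus $\sum_{i\le j}z_i\lesssim z_1+\sum_{i<j}(\sqrt{T_i\ell_i}+\ell_i^\gamma)$. Summing over the $O(\log T)$ episodes begun before time $T$ proves the claim. ∎

**Proof of Lemma 8.** If $\sigma=0$, then $\mathcal M=0$ and there is nothing to prove. Otherwise fix $z>0$, and put $\pi_z=\mathbb P(\mathcal N(0,1)\ge z)$.

Consider a block of $n$ steps that starts from $x^\star=x$ with $\|x\|\le\rho$. The increment of $\mathcal M$ over the block differs from a copy of $\mathcal M(n)$ by $2\sum_{t\le n}w(t)'KD^tx$, which has variance $O(\rho^2)$. The final state has second moment $O(1+\beta^{2n}\rho^2)$. Choose $\rho$ large, depending on $z$. By the central limit theorem and Markov's inequality, for all large $n$ and uniformly in $x$, the following has probability at least $\pi_z/2$: the increment is at least $z\sigma\sqrt n$, and the final state has norm at most $\rho$.

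Split the horizon into $b=\lceil2s\ell/z^2\rceil$ blocks whose lengths differ by at most one. The lengths diverge because $\ell=o(T)$. By the Markov property, with probability at least $(\pi_z/2)^b$,
$$\mathcal M(T)\ge bz\sigma\sqrt{\lfloor T/b\rfloor}\ge(\sigma\sqrt{2s}-o(1))\Gamma.$$
Since $-z^{-2}\log(\pi_z/2)\to1/2$ as $z\to\infty$, letting $z$ grow sufficiently slowly with $T$ proves the lemma. ∎
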